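# Two-round linear decomposition for a class of nonconvex programming problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear decomposition scheme of Shen and Wang minimizes, over a polytope, a monotone function of polynomial growth of a fixed number $k$ of positive linear forms. It solves about $\varepsilon^{-(k-1)}$ linear programs, which differ only in their right-hand sides and are all chosen in advance. We ask what is gained if a second round of these programs may depend on the first. We give a randomized, always correct two-round algorithm whose expected number of programs is $\varepsilon^{-(k-1)/2}$ up to logarithmic factors. Among always correct algorithms that see the polytope only through these programs, further rounds do not lower this exponent, and a single round requires the exponent $k-1$. If the first of two rounds is a fixed product grid, the best exponent is exactly $2(k-1)^2/(3k-2)$. For a product of linear forms, the count of our randomized algorithm is optimal in this model up to a factor depending only on $k$.

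**MSC:** 90C26; 90C29; 68W25

**Keywords:** nonconvex programming; linear decomposition; approximation scheme; adaptivity; computational complexity

## 1 Introduction

We study the problem

$$(\mathrm P):\quad \min\ f(x)=\varphi(a_1^\top x,\dots,a_k^\top x)\quad\text{s.t. } x\in\Omega,$$

where $k\ge2$ is fixed, $\Omega\subset\mathbb R^n$ is a nonempty polytope, and the continuous function $\varphi:\mathbb R^k_+\to\mathbb R_+$ satisfies the assumptions of Shen and Wang [1]:

- (A1) $\varphi$ is nondecreasing in each variable;
- (A2) $\varphi(\lambda y)\le\lambda^c\varphi(y)$ for all $\lambda>1$, with a constant $c\ge1$;
- (A3) $a_i^\top x>0$ on $\Omega$ for all $i$.

The *product objective* $\varphi(y)=y_1\cdots y_k$ is included, and it is NP-hard already for $k=2$ [2]. Put $d=k-1$. Let $l_i,u_i$ be the minimum and maximum of $a_i^\top x$ on $\Omega$, and let $U=\max\{2,\max_i u_i/l_i\}$. A feasible point is *$\varepsilon$-optimal* if its value is at most $1+\varepsilon$ times the optimum, where $0<\varepsilon<1$.

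Mittal and Schulz [3] gave an approximation scheme for (P) with a $k$-dimensional grid. Goyal and Ravi [4] treated quasi-concave objectives by an iterative method. Shen and Wang [1] solve

$$\mathrm{P2}(v):\quad \min\ a_k^\top x\quad\text{s.t. } a_i^\top x\le v_i\ (i=1,\dots,d),\quad x\in\Omega$$

at the $O((\varepsilon^{-1}\log U)^d)$ nodes $v$ of a geometric grid. Their method needs no iterations, and only the right-hand side changes between subproblems, so all of them can be solved in one parallel *round*.

The smaller exponent $d/2$ is familiar from the approximation of convex bodies [5, 6]. Sequential methods attain it for convex functions of one variable [7] and for convex Pareto fronts [8, 9]. Batches of subproblems inside an iterative method are studied in [10], and the gap between adaptive and nonadaptive sampling is surveyed in [11]. Dudley's construction [5] is nonadaptive, but it uses nearest-point problems in place of $\mathrm{P2}(v)$.

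Our question is how much iteration the subproblems $\mathrm{P2}(v)$ need. The table gives the optimal exponent of $1/\varepsilon$ in the number of subproblems, ignoring logarithms. It applies to always correct algorithms that learn about $\Omega$ only from $l$, $u$ and these subproblems.

| Rounds | Exponent | $k=3$ |
|---|---|---|
| one | $d$ | $2$ |
| two, the first a fixed product grid | $2d^2/(3d+1)$ | $8/7$ |
| two | $d/2$ | $1$ |
| any number | $d/2$ | $1$ |

The results have three main features. First, one adaptive step recovers the whole gain in the exponent. With a random first round, we solve $O((\varepsilon^{-1/2}\log(U/\varepsilon))^d)$ subproblems in expectation, and for the product objective $\log(U/\varepsilon)$ becomes $\log U$. Second, for $k\ge3$ the obvious plan of running a coarse grid and then refining is suboptimal, whatever the refinement rule. Third, the nodes are selected from optimal values alone. Hence the method also approximates Lipschitz convex functions uniformly at the optimal rate in two rounds. We know of no earlier two-round bounds of this kind.

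The analysis borrows several tools. Polarity between primal and dual caps is used by Arya, da Fonseca and Mount [12]. Cap coverings for random samples go back to Bárány and Larman [13], and coverings by sections to Caffarelli and Gutiérrez [14]. The shear in Theorem 4 is Minty's [15].

Section 2 reduces (P) to weighted sums and develops a test for the first round. Section 3 gives the algorithm and the upper and lower bounds. Sections 4 and 5 contain conclusions and discussion. Throughout, $\lesssim$ and $\gtrsim$ hide factors depending only on $k$ and $c$.

## 2 Reduced problem and its decomposition technique

### 2.1 Reduction to weighted sums

As in [1], $l$ and $u$ are computed beforehand. After rescaling, $y(x)=(a_1^\top x,\dots,a_k^\top x)$ lies in $[1,U]^k$ for $x\in\Omega$. For $v\in\mathbb R^d$, let $g(v)$ be the value of $\mathrm{P2}(v)$, with $g(v)=+\infty$ if it is infeasible, and let $x^v$ be an optimal solution. Then:

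**(G)** $g$ is proper, closed, convex and nonincreasing. It is infinite unless $v\ge\mathbf 1$, its finite values lie in $[1,U]$, and $g(v)=g(\min\{v,U\mathbf 1\})$.

For a *slope* $p\in\mathbb R^d$, $p>0$, and a finite node set $Z$, put

$$h(p)=\min_v\{g(v)+p^\top v\},\qquad h_Z(p)=\min_{v\in Z}\{g(v)+p^\top v\}.$$

Both functions are concave and nondecreasing, and they grow by at most a factor $\lambda$ when $p$ is multiplied by $\lambda\ge1$. Let $v_p\in[1,U]^d$ be a minimizer for $h(p)$.

Let $\theta$ be the largest power of $1/2$ not exceeding $\ln(1+\varepsilon)/(7c)$. Let $R=2kU/\theta$ in general, and $R=U$ for the product objective. Let $\mathcal G$ be the set of slopes in $[1/R,R]^d$ with coordinates of the form $R^{-1}(1+\theta)^j$, $j\in\mathbb Z$.

Given solved nodes $Z$, let $H$ be the convex hull of the points $y(x^v)$ over feasible $v\in Z$. The *final step* runs the grid scheme of [1] on $H$. For each $v$ with coordinates $(1+\theta)^j$, $0\le j\le\lceil\log_{1+\theta}U\rceil$, it minimizes $y_k$ over $\{y\in H:y_i\le v_i,\ i\le d\}$. It keeps the minimizer with the least value of $\varphi$ and returns the corresponding convex combination $\tilde x$ of the solutions found. This step does not access $\Omega$.

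**Theorem 1.** *If $h_Z\le(1+3\theta)h$ on $\mathcal G$, then $\tilde x$ is $\varepsilon$-optimal.*

*Proof.* Rounding a slope down to $\mathcal G$ gives

$$h_Z(p)\le(1+5\theta)h(p)\quad\text{for all }p\in[1/R,R]^d.\tag{2.1}$$

Also $h(p)=\min_{x\in\Omega}(p,1)^\top y(x)$ and $\min_{y\in H}(p,1)^\top y\le h_Z(p)$. Let $x^*$ be optimal and $y^*=y(x^*)$.

For $0\ne w\in\mathbb R^k_+$, put $\eta=\min_\Omega w^\top y(x)$ and $\tilde w=w+\frac{\theta\eta}{kU}\mathbf 1$. Since $w_i\le\eta$, the ratios of the coordinates of $\tilde w$ are at most $2kU/\theta$. So (2.1) gives

$$\min_H w^\top y\le\min_H\tilde w^\top y\le(1+5\theta)(1+\theta)\eta .$$

By separation, $H$ contains a point $\hat y\le(1+5\theta)(1+\theta)y^*$. Hence $\varphi(\hat y)\le e^{6c\theta}f(x^*)$.

For the product objective, apply (2.1) with $p_i=y_k^*/y_i^*$. This gives $\hat y\in H$ with $\sum_i\hat y_i/y_i^*\le(1+5\theta)k$. The same bound on $\varphi(\hat y)$ follows from the arithmetic–geometric mean inequality and $c\ge k$.

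In both cases, one of the minimizers in the final step is at most $(1+\theta)\hat y$. Thus $f(\tilde x)\le e^{7c\theta}f(x^*)\le(1+\varepsilon)f(x^*)$. □

### 2.2 Decomposition by sections

For $t>0$ define

$$S(p,t)=\{v:g(v)+p^\top v\le h(p)+t\},\qquad D(p,t)=S(p,t)-S(p,t),$$

$$\|q\|_{p,t}=t^{-1}\max_{z\in D(p,t)}q^\top z,\qquad \Delta_p=\{v\ge0:p^\top v\le1\}.$$

We need a node in a section of height about $\theta h(p)$ for every $p\in\mathcal G$.

**Lemma 1.**

*(a) For $0<\lambda\le1$, $v_p+\lambda(S(p,t)-v_p)\subset S(p,\lambda t)$. Hence $\lambda D(p,t)\subset D(p,\lambda t)$, and $\|q\|_{p,t}$ is nonincreasing in $t$.*

*(b) $v_p+t\Delta_p\subset S(p,t)\subset(h(p)+t)\Delta_p$.*

*(c) If $\|q\|_{p,t}\le1/4$, then $|q_i|\le p_i/4$ for all $i$, and*

$$S(p,t/4)\subset S(p+q,t)\subset S(p,2t).$$

*In particular, $\frac14\|\cdot\|_{p,t}\le\|\cdot\|_{p+q,t}\le2\|\cdot\|_{p,t}$.*

*Proof.* Part (a) follows from convexity, and (b) from monotonicity and positivity. By (b), $D(p,t)$ contains $\pm te_i/p_i$, which bounds $q_i$.

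Put $e(v)=g(v)+p^\top v-h(p)$, and define $e'$ likewise for $p+q$. Applying (a) at the height $\max\{t,e(v)\}$ gives $|q^\top(v-v_p)|\le(t+e(v))/4$. So the minimum of $e(v)+q^\top(v-v_p)$ lies in $[-t/4,0]$, and

$$\tfrac34e-\tfrac t4\le e'\le\tfrac54e+\tfrac t2 .$$

This proves the inclusions. The comparison of norms follows from them and (a). □

We write $\mathrm{pr}_i$ for the projection that deletes coordinate $i$.

**Lemma 2.** *Let $E\subset\mathbb R^d$ be a convex body and $\rho=2d(d+1)$.*

*(a) There are a point $z$ and a parallelepiped $\Pi=M[-1,1]^d$ with $z+\Pi\subset E\subset z+\rho\Pi$. We call $(z,\Pi)$ a frame of $E$.*

*(b) If $E$ contains no axis-parallel cube of side $\omega$, then $\operatorname{vol}E\le\omega\sum_i\operatorname{vol}_{d-1}(\mathrm{pr}_iE)$.*

*Proof.* (a) Take a simplex of maximum volume in $E$. The barycentric coordinates of points of $E$ then lie in $[-1,1]$. Let $z$ be its centroid, and let the columns of $M$ be its edges at one vertex, divided by $d(d+1)$.

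(b) Put $E_0=E$ and $E_i=E_{i-1}\cap(E_{i-1}-\omega e_i)$. These sets are convex and $E_d$ is empty. In step $i$, each line parallel to $e_i$ loses length at most $\omega$. □

Let $X$ be the node set of the first round. We always include in $X$ a geometric grid of ratio at most $2$ that starts at $\mathbf 1$ and reaches $U\mathbf 1$. Rounding $v_p$ up to this grid gives $h\le h_X\le2h$. The first round determines the polyhedral function

$$\bar g(v)=\min\Big\{\sum_x\lambda_xg(x):\ \lambda\ge0,\ \sum_x\lambda_x=1,\ \sum_x\lambda_xx\le v\Big\},$$

where $x$ ranges over the feasible nodes of $X$. We have $\bar g\ge g$, with equality on $X$. The sections

$$\bar S(p,t)=\{v:\bar g(v)+p^\top v\le h_X(p)+t\}$$

are known polytopes, and they obey Lemma 1(a) and (b) with $h_X$ in place of $h$.

Call a set *vacant* if it lies in $\{v\ge\mathbf 1\}$ and contains no node of $X$. Put $\Gamma=4\rho$. For $0<t\le h_X(p)$, take a frame $(z,\Pi)$ of $\bar S(p,t)$ and divide $z+\Gamma\Pi$ into $(4\Gamma)^d$ closed *tiles*, each a translate of $\Pi/4$. Call $(p,t)$ *certified* if no tile is vacant or if $t=h_X(p)$. This can be checked from the first round alone.

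**Lemma 3.** *If $(p,t)$ is certified, then $h_X(p)\le h(p)+t$, and*

$$S(p,t)\subset z+\Gamma\Pi,\qquad z+\Pi\subset S(p,2t)\subset z+3\Gamma\Pi,\qquad \Pi\subset D(p,t)\subset2\Gamma\Pi.\tag{2.2}$$

*Proof.* Write $\bar h=h_X(p)$ and $G(v)=g(v)+p^\top v$. Then $G\le\bar h+t$ on $z+\Pi$.

Suppose first that no tile is vacant. Then each translate of $\Pi/2$ inside $z+\Gamma\Pi$ on which $G$ is finite contains a node.

If $S(p,t)\not\subset z+\Gamma\Pi$, convexity gives a point $v'$ on the boundary of $z+\Gamma\Pi$ with $G(v')\le\bar h+t$. On $E=\frac12(z+v')+\frac12\Pi$ we have $G\le\bar h+t$, so a node in $E$ lies in $\bar S(p,t)$. But $E$ is inside $z+\Gamma\Pi$ and is disjoint from $z+\rho\Pi\supset\bar S(p,t)$. This contradiction proves the first inclusion.

Consequently $\frac12(z+v_p)+\frac12\Pi$ lies in $z+\Gamma\Pi$ and contains a node. At this node, $\bar h\le G\le\frac12(h(p)+\bar h+t)$. Hence $\bar h\le h(p)+t$.

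Suppose next that $t=\bar h$, so that $\bar h\le h(p)+t$ is trivial. By Lemma 1(b), $z$ and $S(p,t)$ lie in $2t\Delta_p$, and $t(\Delta_p-\Delta_p)\subset2\rho\Pi$. Thus $S(p,t)\subset z+4\rho\Pi$.

In both cases $z+\Pi\subset\bar S(p,t)\subset S(p,2t)$. The remaining inclusions follow from $S(p,2t)\subset2S(p,t)-v_p$. □

## 3 Algorithm and its computational complexity

### 3.1 ε-approximation algorithm

The algorithm finds, for each slope, the lowest section that the first round certifies. It groups slopes with similar sections and places one lattice for each group. Below, $\Pi^\circ$ is the polar of $\Pi$.

**Algorithm 1**

**Step 1 (First round).** Solve $\mathrm{P2}(v)$ for $v\in X$. The choice of $X$ is given in Section 3.2.

**Step 2.** For each $p\in\mathcal G$, let $t(p)$ be the smallest certified height among $h_X(p),h_X(p)/2,\dots,\theta h_X(p)$. Discard $p$ if $t(p)=\theta h_X(p)$. Otherwise keep the frame $(z,\Pi)$ at height $t(p)$ and put

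$$F(p)=p+\frac{t(p)}{72\Gamma}\,\Pi^\circ .$$

**Step 3.** Scan the remaining slopes in order of nonincreasing $t(p)$. Select $p$ if $F(p)$ is disjoint from the sets $F$ of all slopes selected earlier.

**Step 4 (Second round).** For each selected $p$, with $\Pi=M[-1,1]^d$, add to $Y$ the points of the lattice

$$z+\frac{\theta h_X(p)}{4t(p)}\,M\mathbb Z^d$$

that lie in $z+3\Gamma\Pi$. Solve $\mathrm{P2}(v)$ for $v\in Y$.

**Step 5.** Apply the final step to $Z=X\cup Y$.

**Theorem 2.** *For every first round $X$ that includes the grid required in Section 2.2, we have $h_Z\le(1+3\theta)h$ on $\mathcal G$. Hence Algorithm 1 returns an $\varepsilon$-optimal point.*

*Proof.* For a discarded slope, Lemma 3 gives $h_X\le h+\theta h_X\le(1+2\theta)h$.

Let $p'$ be any other slope and $t'=t(p')$. There is a selected $p$, possibly $p'$ itself, with $t=t(p)\ge t'$ and a point $p''\in F(p)\cap F(p')$. By (2.2),

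$$\|p''-p\|_{p,t}\le\tfrac1{36},\qquad\|p''-p'\|_{p',t'}\le\tfrac1{36}.$$

Lemma 1 gives

$$\|p''-p'\|_{p,t}\le4\|p''-p'\|_{p'',t}\le4\|p''-p'\|_{p'',t'}\le8\|p''-p'\|_{p',t'}.$$

Therefore $\|p'-p\|_{p,t}\le1/4$. With the frame of $p$, we obtain

$$S(p,t/4)\subset S(p',t)\subset z+3\Gamma\Pi .$$

By (2.2) and Lemma 1(a), $S(p,t/4)$ contains a translate of $\Pi/8$. Put $r=\theta h_X(p)\le t$. Then $S(p',r)$ contains a translate of $\frac r{8t}\Pi$, and so it contains a point of $Y$. Since $p\le\frac43p'$,

$$h_Y(p')\le h(p')+2\theta h(p)\le(1+3\theta)h(p').$$

Theorem 1 completes the proof. □

### 3.2 Computational complexity of the algorithm

We first bound $|Y|$ by the volumes of the sections that the first round samples poorly. Put $L=8\Gamma^2$ and $\mathcal P=[1/(2R),2R]^d$.

Call a height $t\in(0,3h(p)]$ *sparse for $p$* if $v_p+L\,D(p,t)$ contains a vacant translate of $L^{-1}D(p,t)$. Let $W(p)$ be the supremum of $\operatorname{vol}D(p,t)$ over sparse heights, or $0$ if there are none. By Lemma 1(b), for $p\in\mathcal P$ these vacant sets lie in

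$$B(p)=\prod_{i=1}^d[0,\,5Lh(p)/p_i]\subset[0,T]^d,\qquad T=20kLUR^2 .$$

**Proposition 1.** *The second round satisfies*

$$|Y|\lesssim\theta^{-d}\int_{\mathcal P}\frac{W(p)}{h(p)^d}\,dp.\tag{3.1}$$

*Proof.* Let $p$ be selected, with $t=t(p)$ and frame $(z,\Pi)$. It contributes $\lesssim(t/(\theta h(p)))^d$ nodes.

The pair $(p,t/2)$ is not certified, so its frame $(z',\Pi')$ has a vacant tile $E$. The section $\bar S(p,t/2)$ lies in $\bar S(p,t)$ and contains a translate of $\Pi/2$. Hence

$$z'\in z+\rho\Pi,\qquad\Pi'\subset\rho\Pi,\qquad\Pi\subset2\rho\Pi'.$$

So $E$ contains a translate of $\Pi/(2\Gamma)$ and lies in $z+\rho(1+\Gamma)\Pi$.

Now let $p'\in F(p)$. Lemma 1 and (2.2) give

$$\tfrac14\Pi\subset D(p',t)\subset4\Gamma\Pi,\qquad v_{p'}\in z+3\Gamma\Pi,\qquad t\le2h(p)\le3h(p').$$

Thus $E$ contains a translate of $L^{-1}D(p',t)$. It also lies in $v_{p'}+L\,D(p',t)$, because $4(3\Gamma+\rho(1+\Gamma))\le L$. So $t$ is sparse for $p'$, and $W(p')\ge4^{-d}\operatorname{vol}\Pi$.

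Since $\operatorname{vol}\Pi\cdot\operatorname{vol}\Pi^\circ=4^d/d!$ and $h(p')\le\frac54h(p)$,

$$\frac{t^d}{h(p)^d}\lesssim\frac{\operatorname{vol}\Pi\cdot\operatorname{vol}F(p)}{h(p)^d}\lesssim\int_{F(p)}\frac{W(p')}{h(p')^d}\,dp'.$$

The selected sets $F(p)$ are disjoint subsets of $\mathcal P$, so summing proves (3.1). □

Write $\ell=\ln(UR)$. Then $\ell\lesssim\ln(U/\varepsilon)$ in general, and $\ell=2\ln U$ for the product objective.

**Theorem 3.** *Let $N\ge1$. Let $X$ consist of the grid of ratio $2$ and $\lceil N(\ln T)^d\rceil$ independent random nodes whose logarithmic coordinates are uniform on $[0,\ln T]^d$. Then*

$$|X|\lesssim N\ell^d,\qquad\mathbb E|Y|\lesssim N^{-1}\theta^{-d}\ell^d .$$

*With $N=\theta^{-d/2}$, the expected total is $\lesssim(\ell/\sqrt\varepsilon)^d$.*

*Proof.* Fix $p\in\mathcal P$ and let $V=\operatorname{vol}B(p)$. On $B(p)\cap\{v\ge\mathbf 1\}$, the density of each random node is at least $1/(V(\ln T)^d)$. A fixed subset $E$ of this region is therefore vacant with probability at most $\exp(-N\operatorname{vol}E/V)$.

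For $w>0$, consider the heights $t\le3h(p)$ with $w<\operatorname{vol}D(p,t)\le2w$, if there are any. These sets $D(p,t)$ are nested. By Lemma 2(a), all the corresponding sets $v_p+L\,D(p,t)$ lie in one parallelepiped $Q$ with $w\le\operatorname{vol}Q\lesssim w$. This $Q$ does not depend on $X$.

If one of these heights is sparse, then $Q$ contains a vacant convex subset of $B(p)$ of volume at least $L^{-d}w$. Apply Lemma 2(b) in coordinates in which $Q$ is the unit cube. The vacant set contains a cell of a fixed subdivision of $Q$ into $\lesssim1$ equal cells. By the union bound, this has probability $\lesssim\exp(-\kappa Nw/V)$, where $\kappa=\kappa(d)>0$.

Summing over $w=2^jV/N$ gives

$$\mathbb E\,W(p)\lesssim\frac VN\Big(1+\sum_{j\ge0}2^je^{-\kappa2^j}\Big)\lesssim\frac{h(p)^d}{Np_1\cdots p_d}.$$

Now apply (3.1) and $\int_{\mathcal P}dp/(p_1\cdots p_d)=(\ln4R^2)^d$. □

**Remark 1.** Randomness can be avoided at the cost of a factor $\sqrt{\log(2/\varepsilon)}$. By the net theorem of Haussler and Welzl [16] for parallelepipeds, together with Lemma 2(a), there are $O(N\log2N)$ points that meet every convex subset of the unit cube of volume at least $1/N$. In place of the random nodes, put a scaled copy of these points in each box $\prod_i[0,2^{j_i}]$, $0\le j_i\le\lceil\log_2T\rceil$. Each $B(p)$ lies in such a box of at most $2^d$ times its volume, so $W(p)\lesssim\operatorname{vol}B(p)/N$. Take $N=\theta^{-d/2}/\sqrt{\ln(1/\theta)}$.

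We next analyze a first round that is a coarse version of the grid in [1].

**Theorem 4.** *Let $0<\sigma\le1$, and let $X$ be the grid with coordinates $(1+\sigma)^j$, $0\le j\le\lceil\log_{1+\sigma}T\rceil$. Then*

$$|X|\lesssim(\ell/\sigma)^d,\qquad|Y|\lesssim\sigma^{(d+1)/2}\theta^{-d}\ell^d .$$

*With $\sigma=\theta^{2d/(3d+1)}$, the total is $\lesssim\ell^d\varepsilon^{-2d^2/(3d+1)}$.*

*Proof.* Cover $\mathcal P$ by $\lesssim\ell^d$ boxes $[\hat p,2\hat p]\subset\mathcal P$. It suffices to bound the integral in (3.1) over each box by a constant times $\sigma^{(d+1)/2}$.

The substitution $v_i\mapsto\hat p_iv_i/h(\hat p)$, $p_i\mapsto p_i/\hat p_i$, $g\mapsto g/h(\hat p)$ preserves the integral. After it, $p\in[1,2]^d$, $1\le h\le2$ and $B(p)\subset[0,10L]^d$. A vacant subset of $B(p)$ contains no box $[a,(1+\sigma)a]$, and hence no axis-parallel cube of side $\omega=10L\sigma$.

So if $t$ is sparse, $D(p,t)$ contains no such cube of side $L\omega$. It does contain one of side $t/(2d)$, by Lemma 1(b). Therefore $t\le t_0=2dL\omega\lesssim\sigma$.

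A convex body and its difference body have comparable volumes, by Lemma 2(a). Lemma 2(b) now gives

$$W(p)\lesssim\sigma\sum_i\operatorname{vol}_{d-1}\big(\mathrm{pr}_iS(p,t_0)\big).$$

For $d=1$ this finishes the proof. For $d\ge2$, we show that each summand has integral $\lesssim t_0^{(d-1)/2}$.

By symmetry take $i=1$. Fix $p_1$, write $p=(p_1,p')$ and $v=(v_1,v')$, and put

$$\Phi(v',p')=\min_{v_1}\{g(v)+p_1v_1\}+p'^\top v'-h(p_1,p')\ \ge0 .$$

Then $\mathrm{pr}_1S(p,t_0)=\{v':\Phi(v',p')\le t_0\}$.

For fixed $\xi=p'-v'$, the function $v'\mapsto\Phi(v',\xi+v')$ is $|v'|^2$ plus a convex function. If it is at most $t_0$ at two points, nonnegativity at their midpoint shows that they are at most $2\sqrt{t_0}$ apart. The shear $(v',p')\mapsto(v',\xi)$ preserves volume, and on $\{\Phi\le t_0\}$ the vector $\xi$ stays in a box of bounded size. Hence $\{\Phi\le t_0\}$ has volume $\lesssim t_0^{(d-1)/2}$. Integrating over $p_1\in[1,2]$ completes the proof. □

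Steps 1–4 and their analysis use only (G), and they work for any $R\ge2$ and any power $\theta\le1/4$ of $1/2$. This gives a consequence for function approximation.

**Corollary 1.** *Let $\phi:[1,2]^d\to[-1,1]$ be convex and $1$-Lipschitz. Two rounds of function values, of expected total size $\lesssim\varepsilon^{-d/2}$, suffice to approximate $\phi$ uniformly within $\varepsilon$, for every outcome of the random choices.*

*Proof.* On the cube put $g(v)=\phi(v)-2\sum_iv_i+4d+2$. Extend it by $g(v)=g(\min\{v,2\cdot\mathbf 1\})$ for $v\ge\mathbf 1$, and by $+\infty$ elsewhere. Then (G) holds with $U=2d+3$.

At each point of the cube, $g$ has a subgradient in $[-3,-1]^d$. So $g(v)=\max_{p\in[1,3]^d}\{h(p)-p^\top v\}$ there. Run Steps 1–4 with $R=3$ and $X$ as in Theorem 3. By (2.1), replacing $h$ with $h_Z$ changes this maximum by $\lesssim\theta$. Take $\theta$ to be a sufficiently small multiple of $\varepsilon$. □

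**Comparison with [1, 3, 4].** According to the counts in [1], the schemes of [3, 4] solve a number of subproblems of order $k$ in $1/\varepsilon$, and that of [1] has order $k-1$. Theorem 3 gives order $(k-1)/2$, up to logarithms.

Apart from the subproblems and the formation of $y(x^v)$ and $\tilde x$, Algorithm 1 works in fixed dimension. Its number of real arithmetic operations is polynomial in $\log U$ and $1/\varepsilon$ and independent of the size of $\Omega$. The saving concerns linear programs over $\Omega$: the final step still evaluates $\varphi$ once per node of a fine grid. Also, our bound involves all $k$ ratios $u_i/l_i$, whereas the bound in [1] avoids the largest one.

### 3.3 Lower bounds

We now specify the model. An algorithm knows $\varphi$, $\varepsilon$, $l$ and $u$, and it may compute without limit. A call to $\mathrm{P2}(v)$ returns an optimal solution together with optimal multipliers of the $d$ side constraints. If the subproblem is infeasible, it returns a valid inequality in $y$ that proves this. The algorithm is *always correct* if it returns an $\varepsilon$-optimal point for all valid answers and all outcomes of its random choices.

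Our instances have $n=k$, $y(x)=x$, $l_i=1$, $u_i=U\ge2$, and the product objective. Put

$$\Lambda=\frac{\ln U}{8d},\qquad\tau=\sqrt U,\qquad y^a=(1,\dots,1,U),\qquad y^b=(U,\dots,U,1).$$

A polytope in $[1,U]^k$ that contains $y^a$ and $y^b$ has the stated ranges. We use the concavity of $\varphi^{1/k}$ and the identity

$$\varphi\Big(\frac{y+z}2\Big)=\sqrt{\varphi(y)\varphi(z)}\ \prod_{i=1}^k\cosh\Big(\frac12\ln\frac{y_i}{z_i}\Big).\tag{3.2}$$

Fix $\delta_0>0$ with $\delta_0+4\sqrt{\delta_0}<\ln2/(8d)$.

**Lemma 4.** *Let $\emptyset\ne I\subset\{1,\dots,d\}$, $2k\varepsilon\le\delta\le\delta_0$, and $\alpha_i\in[\Lambda,2\Lambda]$ for $i\in I$. Suppose that the first round of an always correct two-round algorithm has no node $v>0$ with $|\ln v_i-\alpha_i|<2\delta$ for all $i\in I$. Then on some instance its second round is nonempty and has*

$$\gtrsim(\delta/\varepsilon)^d\,(\Lambda/\sqrt\delta)^{d-|I|}$$

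*nodes.*

*Proof.* Put $\psi(y)=\frac12\max_{i\in I}|\ln y_i-\alpha_i|$, and define

$$K^+=\{y\ge\mathbf 1:\varphi(y)\ge\tau e^{\psi(y)}\},\qquad K^0=\{y\in K^+:\varphi(y)\ge\tau e^\delta\}.$$

Both sets are defined by lower bounds on monomials with nonnegative exponents. So they are closed, convex and closed upwards.

The set $K^0$ contains every point of $[1,U]^k$ with $\varphi\ge U$, including $y^a$ and $y^b$. Hence, for every closed convex upward closed $K$ between $K^0$ and $K^+$ and every $v\ge\mathbf 1$, the subproblem over $K$ has an optimal solution in $[1,U]^k$. Nodes with some $v_i<1$ are always answered by the inequality $y_i\ge1$.

*The first round.* On $K^+\setminus K^0$ we have $\psi<\delta$. So $K^0$ and $K^+$ have the same optimal value at every first-round node. Answer with a solution from $K^0\cap[1,U]^k$ and multipliers for $K^+$. These answers are valid for every set between $K^0$ and $K^+$, and for the convex hull of $y^a$, $y^b$ and the solutions returned. On this last instance, let $Y$ be the second round.

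*Hidden points.* Consider points $z$ with $|\ln z_i-\alpha_i|\le\delta$ for $i\in I$, with $\ln z_i\in[\Lambda,2\Lambda]$ for the other $i\le d$, and with $\varphi(z)=\tau e^{\delta/2}$. They lie in $K^+\cap[1,U]^k$. Put $\lambda=2k\varepsilon/\delta\le1$ and

$$K^z=\operatorname{conv}\big(K^0\cup(z+\mathbb R^k_+)\big),\qquad K^-=\bigcup_{\lambda\le\mu\le1}\big(z+\mu(K^0-z)\big).$$

Then $K^0\subset K^-\subset K^z\subset K^+$. On $K^-$, concavity gives

$$\varphi\ge\Big(1+\frac{\lambda\delta}{2k}\Big)^k\varphi(z)>(1+\varepsilon)\varphi(z).\tag{3.3}$$

Let $y'\in K^z\setminus K^0$. Then $|\ln(y_i'/z_i)|\le3\delta$ for $i\in I$. A closed halfspace that contains $K^0$ but not $y'$ also excludes $z$. So the midpoint of $y'$ and $z$ lies in $K^+\setminus K^0$, where $\varphi<\tau e^\delta$. By (3.2), $|\ln(y_i'/z_i)|\le4\sqrt\delta$ for all $i$. In particular, $K^z$ and $K^0$ agree near the faces $y_i=1$, $i\le d$, so multipliers for $K^z$ exist at every node $v\ge\mathbf 1$.

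If $y\in K^z\setminus K^-$, then $z+(y-z)/\lambda\in K^z\setminus K^0$. Therefore

$$|\ln(y_i/z_i)|\lesssim\varepsilon\quad(i\in I),\qquad|\ln(y_i/z_i)|\lesssim\varepsilon/\sqrt\delta\quad(i\notin I).\tag{3.4}$$

*The second round.* Measure the admissible $z$ by $(\ln z_1,\dots,\ln z_d)$. Their total measure is $(2\delta)^{|I|}\Lambda^{d-|I|}$. By (3.4), a given node distinguishes the optimal values of $K^-$ and $K^z$ only for a set of $z$ of measure $\lesssim\varepsilon^{|I|}(\varepsilon/\sqrt\delta)^{d-|I|}$.

If $Y$ is empty or smaller than the asserted bound, there is a $z$ for which no node of $Y$ distinguishes them. Answer $Y$ with solutions from $K^-\cap[1,U]^k$ and multipliers for $K^z$.

Let $\Omega^-$ be the convex hull of $y^a$, $y^b$ and all solutions returned, and let $\Omega^+=\operatorname{conv}(\Omega^-\cup\{z\})$. All answers are valid for both polytopes. The output must lie in $\Omega^-\subset K^-$. By (3.3), it is not $\varepsilon$-optimal for $\Omega^+$, a contradiction. □

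**Theorem 5.** *Let $U\ge2$ and let $\varepsilon$ be sufficiently small in terms of $k$. For the product objective, an always correct algorithm in the above model needs, on some instance:*

*(a) $\gtrsim(\varepsilon^{-1}\ln U)^d$ subproblems, if it uses one round;*

*(b) $\gtrsim(\ln U)^{d-1}\varepsilon^{-2d^2/(3d+1)}$ subproblems, if it uses two rounds and the first is a nonrandom product set $V_1\times\dots\times V_d$;*

*(c) $\gtrsim(\varepsilon^{-1/2}\ln U)^d$ subproblems, with any number of rounds.*

*The bounds hold for every outcome of the random choices.*

*Proof.* (a) Take $I=\{1,\dots,d\}$ and $\delta=2k\varepsilon$. In logarithmic coordinates, $[\Lambda,2\Lambda]^d$ contains $\lfloor\Lambda/(4\delta)\rfloor^d$ disjoint open cubes of side $4\delta$. By Lemma 4, each must contain a node.

(b) Take $\delta=\varepsilon^{2d/(3d+1)}$. If $|V_i|\ge\lfloor\Lambda/(4\delta)\rfloor$ for all $i$, the first round already has $\gtrsim(\Lambda/\delta)^d$ nodes. Otherwise Lemma 4 applies with $I=\{i\}$ for some $i$, and its first-round answers do not depend on later random choices. The second round then has $\gtrsim\Lambda^{d-1}\delta^{(d+1)/2}\varepsilon^{-d}$ nodes. Both quantities give the stated bound.

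(c) We adapt the classical argument for the sharpness of the bounds in [5, 6]. Consider the points $z$ with $\varphi(z)=\tau$ whose first $d$ logarithmic coordinates lie in $(\Lambda+4\sqrt\varepsilon\,\mathbb Z)\cap[\Lambda,2\Lambda]$. There are at least $(\Lambda/(4\sqrt\varepsilon))^d$ of them.

Let $\Omega$ be the convex hull of $y^a$, $y^b$ and the midpoints of distinct pairs of these points. By (3.2) and concavity, $\varphi\ge(1+2\varepsilon)\tau$ on $\Omega$. Each answer supplies one inequality valid on $\Omega$. At most one point $z$ violates it, since otherwise a midpoint would.

If there are fewer answers than points, they all remain valid for $\operatorname{conv}(\Omega\cup\{z\})$ for some $z$. No point of $\Omega$ is $\varepsilon$-optimal for that instance. □

## 4 Conclusions

For fixed rank under (A1)–(A3), and for always correct algorithms using the subproblems $\mathrm{P2}(v)$, we have determined how the optimal exponent depends on the number of rounds. The scheme of [1] is optimal among one-round methods. A second round halves the exponent, and later rounds do not lower it further. For $k\ge3$, this gain requires a first round that is not a fixed product grid. Such a grid leaves empty slabs in which a ridge of the value function can hide many candidate minima.

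## 5 Results and discussion

For the product objective, Theorem 3 matches Theorem 5(c) up to a constant factor in both $U$ and $\varepsilon$. For fixed $U$, Theorem 4 likewise matches Theorem 5(b). For general $\varphi$, our upper bounds contain $\log(U/\varepsilon)$ in place of $\log U$, and we do not know whether this is necessary. We also do not know whether the extra factor in Remark 1 can be removed. The lower bounds do not apply to methods that inspect the constraints of $\Omega$ or use other subproblems. The constants have not been optimized and are too large for direct implementation.
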